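# Most convex generalized vector equilibrium problems with m ≥ 2 criteria and at least 2m+1 variables have homeomorphic solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous, cone-convex generalized vector equilibrium problems with $m\ge2$ criteria and convex moving constraints on a convex body in $\mathbb R^n$, where $n\ge 2m+1$. The data carry the uniform metric. We construct a compact metric space $\mathbb K_{m-1}$, depending only on $m$, which is homeomorphic to the solution set of every problem in a dense $G_\delta$ set. On this set the homeomorphism can be chosen to depend continuously on the data. The space $\mathbb K_{m-1}$ contains no arc and has uncountably many components, although each of its nonempty open subsets has dimension $m-1$. The problems with a unique solution are nowhere dense. The same conclusions are obtained for problems with a fixed constraint set.

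**MSC:** 49K40; 90C31; 54E52; 54F15

**Keywords:** well-posedness; generalized vector equilibrium problems; Baire category; solution set; hereditarily indecomposable continuum

## 1 Introduction

A problem is well-posed when it has one solution and that solution withstands errors, either in the data (Hadamard) or in the way the problem is solved (Tykhonov, Levitin-Polyak). For generalized vector equilibrium problems (in short (GVEP)), Deng and Xiang [1] merged the two kinds of error in a bounded rationality model. They showed that every problem in their problem space over a compact metric space is well-posed in a generalized sense, and is well-posed if its solution is unique; see [2] for symmetric problems. The generalized notion only keeps approximate solutions near the solution set, and uniqueness is not to be expected with several criteria. Two questions remain. What is the solution set of a typical problem? Do its individual points depend continuously on the data?

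Fort's theorem [3] gives continuity of the solution set, in the Hausdorff metric, at most problems. It underlies the generic results on robustness to bounded rationality [4, 5], but Hausdorff continuity does not control the topological type of a set. Generic uniqueness is known for monotone scalar problems [6], and generic well-posedness has been studied in vector optimization [7]. The structure of solution sets has been described for generic smooth objectives [8, 9] and for monotone affine data [10]. For merely continuous data, the closest results come from topology. Bing [11] proved that most continua in $\mathbb R^n$, $n\ge2$, are pseudo-arcs. Krasinkiewicz [12] and Levin [13] proved that the fibres of a typical real function contain only indecomposable continua; see [14] for the dimensions of fibres. These properties do not determine a fibre up to homeomorphism. Uniqueness theorems for certain generic one-dimensional continua were obtained by amalgamation in [15, 16].

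In this paper we answer both questions for continuous convex problems with $m\ge2$ criteria and $n\ge2m+1$ variables. Up to homeomorphism there is only one typical solution set, $\mathbb K_{m-1}$. It does not depend on $n$, on the decision set or on the ordering cone. On a dense $G_\delta$ set of problems, the solutions can be labelled bijectively by the points of $\mathbb K_{m-1}$ so that each labelled solution is continuous in the data (Theorem 4.1). Thus continuous dependence survives on this set, although uniqueness fails on a dense open set. Moreover, a change of variables carries the solutions and approximating sequences of one typical problem to those of any other (Theorem 4.2).

The proof reduces (GVEP) locally to the preimage of a disc under a continuous map. We describe the manifolds that small perturbations of such a preimage produce, and show that any two of them have a common further perturbation. The passage from amalgamation to a unique generic object follows the idea of [15, 16]. Finally, we apply the method to vector equilibrium problems with a fixed constraint set (in short (VEP)).

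## 2 Preliminaries

Throughout, $m\ge2$, $d=m-1$ and $n\ge 2m+1=2d+3$. Let $X\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and fix $e\in\operatorname{int}C$.

The problem space $\Lambda_c$ consists of the pairs $\lambda=(\varphi,G)$ such that

- (i) $\varphi:X\times X\to\mathbb R^m$ is continuous, $\varphi(x,x)=0$, and $\varphi(x,\cdot)$ is $C$-convex for each $x$;
- (ii) $G:X\rightrightarrows X$ is continuous with nonempty compact convex values.

Here $C$-convexity means that $\langle w,\varphi(x,\cdot)\rangle$ is convex for every $w$ in the dual cone $C^*$. We use the metric of [1],
$$\rho(\lambda_1,\lambda_2)=\sup_{x,y}\|\varphi_1(x,y)-\varphi_2(x,y)\|+\sup_x d_H(G_1(x),G_2(x)),$$
where $d_H$ is the Hausdorff distance. It makes $\Lambda_c$ complete and separable. The solution set of (GVEP) is
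$$E(\lambda)=\{x\in X: x\in G(x),\ \varphi(x,y)\notin-\operatorname{int}C\ \ \forall y\in G(x)\}.$$

**Definition 2.1** ([1]) A sequence $\{x_k\}\subset X$ is an *LP sequence* for $\lambda$ if there are $\epsilon_k\ge0$ with $\epsilon_k\to0$ such that $\operatorname{dist}(x_k,G(x_k))\le\epsilon_k$ and $\varphi(x_k,y)+\epsilon_ke\notin-\operatorname{int}C$ for all $y\in G(x_k)$.

The set $\{w\in C^*:\langle w,e\rangle=1\}$ is compact, convex and $d$-dimensional. We write its points as
$$w(u)=w_0+u_1w_1+\dots+u_dw_d,\qquad u\in W.$$
Here $W\subset\mathbb R^d$ is a convex body, and $w_0,\dots,w_d$ is a basis of $\mathbb R^m$ with $\langle w_0,e\rangle=1$ and $\langle w_j,e\rangle=0$ for $j\ge1$.

**Lemma 2.1** *Let $\lambda\in\Lambda_c$.*

1. *$x\in E(\lambda)$ if and only if $x\in G(x)$ and, for some $u\in W$, $x$ minimizes $\langle w(u),\varphi(x,\cdot)\rangle$ on $G(x)$.*
2. *For every $u\in W$ there is such a point $x$.*
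3. *The mapping $E:\Lambda_c\rightrightarrows X$ is upper semicontinuous with nonempty compact values.*

*Proof* For necessity in (1), separate the convex set $\varphi(x,G(x))+C$ from $-\operatorname{int}C$. Sufficiency holds because $w(u)$ is negative on $-\operatorname{int}C$. For (2), apply Kakutani's theorem to the mapping that sends $x$ to the set of minimizers. Hence $\Lambda_c$ lies in the problem space of [1], and (3) follows from [1, Theorem 4.2(1)]. □

A property holds for *most* points of a Baire space if it holds on a dense $G_\delta$ subset. Manifolds are smooth and may have boundary or be disconnected. We use the standard theorems on transversality and tubular neighborhoods [17], Baire category [18] and covering dimension [19], together with the following results.

**Lemma 2.2** ([3]) *An upper semicontinuous mapping with nonempty compact values, from a completely metrizable space to a metric space, is continuous in the Hausdorff metric at most points.*

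A continuum is *indecomposable* if it is not the union of two proper subcontinua. An arc is decomposable.

**Lemma 2.3** ([12, 13]) *Let $N$ be a compact metric space. For most $g\in C(N,\mathbb R)$, every continuum contained in a fibre of $g$ is indecomposable.*

**Lemma 2.4**

1. (Freudenthal; [20, Corollary 4.24]) *Let $r\ge2$, and let $\mathcal P$ be the space of paths in $S^r$ from the south pole to the north pole. Regard $S^{r-1}$ as the subspace of meridians. Then the pair $(\mathcal P,S^{r-1})$ is $(2r-3)$-connected.*
2. (Hopf; [17, Chapter 5]) *Let $\Omega$ be a compact connected oriented $n$-manifold. A map $\partial\Omega\to S^{n-1}$ of total degree zero extends over $\Omega$.*

An open subset of $\mathbb R^n$ is *1-ULC* if, for every $\epsilon>0$, there is $\delta>0$ such that each loop in it of diameter less than $\delta$ contracts within a subset of diameter less than $\epsilon$. The next result is used only for Theorem 4.2(2).

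**Lemma 2.5** ([21, 22]) *Let $K$ be a compact metric space with $2\dim K+2\le n$, where $n\ge5$. If $h_1,h_2:K\to\mathbb R^n$ are embeddings whose images have 1-ULC complements, then $h_2=\Theta h_1$ for a compactly supported homeomorphism $\Theta$ of $\mathbb R^n$.*

## 3 A model problem and definition of the space $\mathbb K_d$

Let $Q$ be the closed unit ball of $\mathbb R^d=\mathbb R^d\times\{0\}\subset\mathbb R^n$, and let $\partial Q$ be its boundary sphere. For a compact $n$-dimensional submanifold $N\subset\mathbb R^n$, put
$$\mathcal U(N)=\{f\in C(N,\mathbb R^n):f(\partial N)\cap Q=\emptyset\},\qquad Z(f)=f^{-1}(Q).$$
The set $\mathcal U(N)$ is open for the uniform norm, and $f\mapsto Z(f)$ is upper semicontinuous.

**Definition 3.1** A map $f\in\mathcal U(N)$ is *regular* if it is smooth and transverse to both $Q$ and $\partial Q$.

Regular maps are dense by Sard's theorem. If $f$ is regular, then $M=Z(f)$ is a compact $d$-manifold with boundary $f^{-1}(\partial Q)$. For small $\eta>0$, the manifold $M^+=f^{-1}((1+\eta)Q)$ is $M$ with an outer collar attached. The last $n-d$ components of $f$ trivialize its normal bundle.

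**Definition 3.2** Let $M$ be a compact $d$-manifold.

- (i) A *Brouwer system of rank $r$* over $M$ is a smooth map $F:M\times\mathbb R^r\to\mathbb R^r$ such that $F(x,v)=v$ outside a compact set, and $0$ is a regular value of $F$ and of its restriction to $\partial M\times\mathbb R^r$.
- (ii) A map $p:Z\to M$ is a *refinement* if, up to a diffeomorphism of its domain, it is the projection $F^{-1}(0)\to M$ for some Brouwer system $F$.

We first show that the rank can be fixed in advance.

**Lemma 3.1** *Let $r_0\ge d+3$. Every refinement $p:Z\to M$ is a uniform limit of refinements $Z\to M$ given by systems of rank $r_0$.*

*Proof* Replacing $F$ by $(F(x,v),s)$ raises the rank by one. So it suffices to lower the rank from $r+1$ to $r$ when $r\ge d+3$. Write the system as $F(y,s)$, with $y=(x,v)\in M\times\mathbb R^r$ and $s\in\mathbb R$, and identify $Z$ with its zero set.

(i) We have $\dim(M\times\mathbb R^r)\ge2d+1$. Apply general position, first to $\partial Z$ and then to $Z$. After an arbitrarily small compactly supported diffeomorphism of the domain, the projection $Z\to M\times\mathbb R^r$ is an embedding transverse to the boundary. Thus $Z$ is the graph of a smooth function over its image. A compactly supported diffeomorphism changing only $s$ flattens this graph. We may therefore assume that $Z\subset\{s=0\}$, with an arbitrarily small change in $p$.

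(ii) Along $Z$ the vector $\partial_sF$ is nonzero. Its direction gives a map $Z\to S^r$, which is null-homotopic since $d<r$. By homotopy lifting, there is a smooth map $Z\to SO(r+1)$, homotopic to the constant identity, that rotates this direction to the last basis vector. Using a tubular neighborhood and the homotopy, extend it to a map equal to the identity outside a compact set. Multiply $F$ by this extension. The zero set is unchanged.

Let $F_0(y)$ consist of the first $r$ components of $F(y,0)$. Normal to $Z$, the derivatives of $F$ and of $(F_0(y),s)$ are
$$\begin{pmatrix}DF_0&0\\ *&\alpha\end{pmatrix}\ \text{ with }\alpha>0,\qquad\text{and}\qquad\begin{pmatrix}DF_0&0\\0&1\end{pmatrix}.$$
All their convex combinations are invertible. Hence, near $Z$, the convex combinations of the two maps vanish only on $Z$. After interpolating with a cutoff function, we may assume that
$$F(y,s)=(F_0(y),s)\qquad(y\in T,\ |s|\le s_0).\tag{1}$$
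Here $s_0>0$, and $T$ is a closed tubular neighborhood of $Z$ in $M\times\mathbb R^r$. On $T$ the map $F_0$ vanishes exactly on $Z$, and it does so regularly, also on the boundary.

(iii) Choose a ball $D\subset\mathbb R^r$ about $0$ so large that $T\subset M\times\operatorname{int}D$ and $F(x,v,s)=(v,s)$ for $v\notin\operatorname{int}D$. Let $\Omega$ be the closure of $(M\times D)\setminus T$. Let $A$ be the union of $M\times\partial D$ and the sphere bundle of $T$. Define $\beta:A\to S^{r-1}$ as $v/|v|$ on the first part and $F_0/|F_0|$ on the second. We claim that $\beta$ extends over $\Omega$.

For $y\in\Omega$, the path
$$s\mapsto F(y,s)/|F(y,s)|,\qquad s\in[-\infty,\infty],$$
joins the poles of $S^r$. This defines a continuous map $\gamma:\Omega\to\mathcal P$. On $M\times\partial D$ the path is the meridian $\beta(y)$, up to parametrization. On the sphere bundle of $T$, it follows that meridian for $|s|\le s_0$, by (1).

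The two tails $s\ge s_0$ and $s\le-s_0$ are defined for every $y\in T$. Spaces of paths in $S^r$ with given endpoints are $(r-2)$-connected, while $T$ deformation retracts onto $Z$ and $d\le r-2$. So the tails can be deformed into meridian arcs, continuously in $y\in T$ and with endpoints fixed. Thus $\gamma|_A$ is homotopic to $\beta$, and $\beta$ extends to a map $\Omega\to\mathcal P$. Since
$$\dim\Omega=d+r\le2r-3,$$
Lemma 2.4(1) compresses this map into $S^{r-1}$ relative to $A$. This proves the claim.

Multiplying the extension by a suitable positive function, we obtain a map that equals $F_0$ on $T$, equals $v$ outside $M\times D$, and has zero set $Z$. Smoothing it away from $Z$ gives the required system of rank $r$. □

**Lemma 3.2** *Let $p_i:Z_i\to M$, $i=1,2$, be refinements, and let $\epsilon>0$. There are a manifold $Z$ and refinements $q_i:Z\to Z_i$ such that $p_1q_1$ and $p_2q_2$ are $\epsilon$-close.*

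*Proof* Let $F_i$ be a system defining $p_i$. Choose a diffeomorphism $\theta$ of $M$, close to the identity, such that $\theta p_1|_{\partial Z_1}$ and $p_2|_{\partial Z_2}$ are transverse as maps into $\partial M$. Then $\theta p_1$ and $p_2$ are transverse near the boundary. A further small change of $\theta$ in the interior makes them transverse everywhere. Put
$$Z=\{(z_1,z_2):\theta p_1(z_1)=p_2(z_2)\}.$$
The two transversality conditions say exactly that $F_2(\theta p_1(z_1),v)$ is a Brouwer system over $Z_1$ and that $F_1(\theta^{-1}p_2(z_2),v)$ is one over $Z_2$. Both have zero set $Z$. Take for $q_i$ the two projections. □

The next lemma identifies refinements with small perturbations.

**Lemma 3.3** *Let $f\in\mathcal U(N)$ be regular, $M=Z(f)$ and $\epsilon>0$.*

1. *For every regular $f'$ sufficiently close to $f$, there is a refinement $Z(f')\to M$ that moves points by less than $\epsilon$.*
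2. *For every refinement $p:Z\to M$, there are a regular $f'$ with $\|f'-f\|<\epsilon$ and a diffeomorphism $Z\to Z(f')$ that is $\epsilon$-close to $p$.*

*Proof* (1) Put $H(x,q)=f(x)-q$ on $N\times Q$, and define $H'$ from $f'$ in the same way. Their zero sets are identified with $M$ and $Z(f')$. Zero is a regular value of $H$ and of $H|_{N\times\partial Q}$, and $H$ does not vanish on $\partial N\times Q$. Let $D_\eta\subset\mathbb R^n$ be the open ball of radius $\eta$. For small $\eta$, Ehresmann's theorem identifies $H^{-1}(D_\eta)$ with $M\times D_\eta$ so that $H$ becomes the second projection.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $D_\eta$ and equal to $1$ on $D_{\eta/2}$. If $\|f'-f\|<\eta/2$, then
$$F(x,v)=v+\chi(v)(H'-H)(x,v)$$
is a Brouwer system with the same zeros as $H'$. Its projection moves points by less than $\epsilon$ when $\eta$ is small.

(2) By Lemma 3.1, we may assume that $p$ comes from a system $F$ of rank $r=n-d\ge d+3$. Extend $F$ smoothly to $\operatorname{int}M^+\times\mathbb R^r$ so that it equals $v$ outside a compact set. Identify this product with a tubular neighborhood in $\operatorname{int}N$. Define $\theta_t:N\to N$ by
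$$\theta_t(x,v)=(x,tF(x,v/t))$$
in the tube, and by the identity elsewhere. The map $\theta_t$ is transverse to $M$ and $\partial M$, and it tends uniformly to the identity as $t\downarrow0$. Hence $f'=f\theta_t$ is regular and tends to $f$. Finally,
$$Z(f')=\theta_t^{-1}(M)=\{(x,tv):x\in M,\ F(x,v)=0\},$$
so $(x,v)\mapsto(x,tv)$ is the required diffeomorphism for small $t$. □

**Lemma 3.4** *If $f$ is regular and $M=Z(f)$ has nonempty boundary, then there is a refinement $M\to Q$.*

*Proof* Take a closed tube $T=M^+\times D^{n-d}\subset\mathbb R^n$, and orient $M^+$ so that $T$ has the standard orientation.

There is a smooth map $\omega:M^+\to\mathbb R^d$, transverse to $\partial Q$, with $\omega^{-1}(Q)=M$ and $\omega^{-1}(\partial Q)=\partial M$, which has degree one on $(M,\partial M)$. Indeed, for $d\ge2$, map one component of $\partial M$ to $\partial Q$ with degree one and the others to a point. For $d=1$, map the initial and final points of one arc to $-1$ and $1$, and all other boundary points to $1$. In both cases extend radially over a two-sided collar, and by zero over the rest of $M$.

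The map $g(x,v)=(\omega(x),v)$ sends $\partial T$ to $\mathbb R^n\setminus Q\simeq S^{n-1}$ with total degree one. Round the corners of $T$, and take a large ball $D$ about $0$ containing $T$ and $Q$ in its interior. The set $D\setminus\operatorname{int}T$ is connected because $n-d\ge2$. By Lemma 2.4(2) and smoothing, $g$ extends to a smooth map of $\mathbb R^n$ that is the identity outside $D$ and satisfies $g^{-1}(Q)=M$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ on $D$. Then $F(q,z)=g(z)-\chi(z)q$ is a Brouwer system over $Q$ whose zero set is diffeomorphic to $M$. □

In the next lemma the two ambient dimensions may differ.

**Lemma 3.5** *Let $N_i\subset\mathbb R^{n_i}$ with $n_i\ge2d+3$, and let $f_i\in\mathcal U(N_i)$ be regular, $i=1,2$. Suppose that $Z(f_1)$ and $Z(f_2)$ are diffeomorphic. Then there are neighborhoods $V_i$ of $f_i$ and a compact metric space $K$ such that, for both $i$, $Z(g)$ is homeomorphic to $K$ for most $g\in V_i$.*

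*Proof* Say that a pair $(g_1,g_2)$ of regular maps is *matched in* a set $O\subset N_1\times N_2$ if some diffeomorphism $h:Z(g_1)\to Z(g_2)$ has its graph in $O$.

(i) *If $(g_1,g_2)$ is matched in an open set $O$, then the pairs matched in $O$ are dense in a neighborhood of $(g_1,g_2)$.*

Let $g_i'$ be any regular maps close to $g_i$. Lemma 3.3(1) gives refinements $p_i:Z(g_i')\to Z(g_i)$ that move points little. Apply Lemma 3.2 to $hp_1$ and $p_2$. We obtain refinements $q_i:Z\to Z(g_i')$ with $hp_1q_1$ as close to $p_2q_2$ as we wish. Lemma 3.3(2) gives regular maps $g_i''$ arbitrarily close to $g_i'$, and diffeomorphisms $k_i:Z\to Z(g_i'')$ arbitrarily close to $q_i$. Each point $(k_1z,k_2z)$ is close to the point $(p_1q_1z,hp_1q_1z)$ of the graph of $h$. Hence $k_2k_1^{-1}$ has its graph in $O$, which proves (i).

(ii) Let $V\subset\mathcal U(N_1)\times\mathcal U(N_2)$ be nonempty and open, and let $\Gamma\subset N_1\times N_2$ be compact. Call $(V,\Gamma)$ *good* if the pairs matched in $\operatorname{int}\Gamma$ are dense in $V$. By (i), $(V_1\times V_2,N_1\times N_2)$ is good for suitable open neighborhoods $V_i$ of $f_i$.

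Suppose that $(V,\Gamma)$ is good and $k\ge1$. Every nonempty open subset of $V$ contains a set $V'$ belonging to a good pair $(V',\Gamma')$ such that $\Gamma'\subset\Gamma$ and

- (a) two points of $\Gamma'$ with a common coordinate are at distance less than $1/k$;
- (b) $Z(g_i)\subset\operatorname{pr}_i\Gamma'\subset\{x:\operatorname{dist}(g_i(x),Q)<1/k\}$ for all $(g_1,g_2)\in V'$ and $i=1,2$.

To see this, choose in the given open subset a pair matched in $\operatorname{int}\Gamma$. Let $\Gamma'$ be a small compact neighborhood of the corresponding graph. Then let $V'$ be a small neighborhood of the pair. Compactness gives (a), upper semicontinuity and the choice of $\Gamma'$ give (b), and (i) gives goodness.

Take maximal disjoint families of such sets $V'$, successively for $k=1,2,\dots$, inside each set of the preceding stage. The union at each stage is open and dense in $V_1\times V_2$. A pair $(g_1,g_2)$ lying in all these unions determines a decreasing sequence of compact sets $\Gamma_k$. By (b) and compactness, $\bigcap_k\Gamma_k$ has projections $Z(g_1)$ and $Z(g_2)$. By (a), both projections are injective on it. It is therefore the graph of a homeomorphism.

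(iii) By the Kuratowski-Ulam theorem, for most $g_2\in V_2$ the set $Z(g_2)$ is homeomorphic to $Z(g_1)$ for most $g_1\in V_1$. Two residual subsets of $V_1$ meet, so all these sets $Z(g_2)$ have one homeomorphism type $K$. □

**Definition 3.3** Let $N_0$ be the ball of radius $2$ about $0$ in $\mathbb R^{2d+3}$, and let $\iota:N_0\to\mathbb R^{2d+3}$ be the inclusion. By Lemma 3.5 with $f_1=f_2=\iota$, the sets $Z(g)$ have a single homeomorphism type for most $g$ in an open neighborhood $V_0$ of $\iota$. We denote this space by $\mathbb K_d$.

**Theorem 3.1** *Let $N\subset\mathbb R^n$ with $n\ge2d+3$. Let $\mathcal O\subset\mathcal U(N)$ be an open set such that $f(N)\cap\partial Q\ne\emptyset$ for all $f\in\mathcal O$. Then $Z(f)$ is homeomorphic to $\mathbb K_d$ for most $f\in\mathcal O$.*

*Proof* Let $f\in\mathcal O$ be regular. By Lemma 3.4, there is a refinement $Z(f)\to Q=Z(\iota)$. By Lemma 3.3(2), some regular $g\in V_0$ has $Z(g)$ diffeomorphic to $Z(f)$. Apply Lemma 3.5 to $f$ and $g$. The resulting space $K$ is $\mathbb K_d$, because $g\in V_0$. Thus the assertion holds in a neighborhood of each regular map in $\mathcal O$, and these maps are dense. □

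**Lemma 3.6** *For most $f\in\mathcal U(N)$ the following hold.*

1. *Every nonempty relatively open subset of $Z(f)$ has dimension $d$.*
2. *Every continuum in $Z(f)$ is indecomposable.*
3. *Most points of $Z(f)$ are one-point components.*
4. *$Z(f)$ misses every triangle, possibly degenerate, with rational vertices.*

*In particular, $\mathbb K_d$ has properties (1)-(3).*

*Proof* (1) Let $f_0$ be regular, $M=Z(f_0)$ and $\epsilon>0$. For $f$ near $f_0$, the tubular projection maps $Z(f)$ into $M^+$ with fibres of diameter less than $\epsilon$. So for most $f$, the set $Z(f)$ admits such maps into $d$-manifolds for every $\epsilon$. This gives $\dim Z(f)\le d$.

Fix a closed ball $D$ with rational center and radius, and let $D'$ be the concentric open ball of twice the radius. If $M$ misses $D$, so does $Z(f)$ for $f$ near $f_0$. Otherwise $D'$ contains a point $x_0\in M\setminus\partial M$. Choose a coordinate cube $I\subset D'$ about $x_0$, whose last $n-d$ coordinates are the last components of $f_0$, and on which the first $d$ components of $f_0$ have norm less than $1$. For $f$ near $f_0$, the set $Z(f)\cap I$ is an intersection of $n-d$ closed sets separating distinct pairs of opposite faces of $I$. Such an intersection has dimension at least $d$ [19, Chapters III and IV]. Thus the implication
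$$Z(f)\cap D\ne\emptyset\ \Longrightarrow\ \dim(Z(f)\cap D')\ge d$$
holds on a dense open set of maps. Intersecting over all $D$ proves (1).

(2) Apply Lemma 2.3 to the last component of $f$, which vanishes on $Z(f)$.

(3) With $x_0$ as above, consider the rank-one system $F(x,v)=v\,b(x,v)$. Here $b$ equals $1$ outside a small ball about $(x_0,1)$ and vanishes regularly on a $d$-sphere inside it. By Lemma 3.3(2), there are regular maps arbitrarily close to $f_0$ whose preimage of $Q$ has a component inside $D'$. For every $f$ near such a map, $Z(f)$ has a clopen subset inside $D'$. This subset is nonempty by the cube argument above.

Hence, for most $f$, every nonempty open subset of $Z(f)$ contains a nonempty clopen set. For each $k$, the union of the clopen sets of diameter less than $1/k$ is then open and dense in $Z(f)$. A point in all these unions is a component.

(4) For one triangle the condition is open. Since $d+2<n$, it is satisfied by $f+c$ for almost every constant $c$ whenever $f$ is smooth. □

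## 4 The solution set of most problems (GVEP)

We now connect (GVEP) with the model problem. Let $\mathcal D\subset\Lambda_c$ consist of the problems such that, for each $x$, the map $\varphi(x,\cdot)$ is differentiable on $\operatorname{int}X$, and $G(x)$ is a convex body in $\operatorname{int}X$ with a unique outer unit normal at every boundary point.

For $\lambda\in\mathcal D$ and $x\in\operatorname{int}X$, let $v(x)$ be the gradient of $\langle w_0,\varphi(x,\cdot)\rangle$ at $x$. Let $B(x)$ be the $n\times d$ matrix whose columns are the corresponding gradients for $w_1,\dots,w_d$.

Let $o:X\to X$ be continuous with $o(x)\in\operatorname{int}G(x)$ for all $x$. For $x\neq o(x)$, define $c(x)\in\mathbb R$ by
$$o(x)+\exp(-c(x))\,(x-o(x))\in\partial G(x),$$
and let $a(x)$ be the outer unit normal at this boundary point. Then $x\in G(x)$ exactly when $c(x)\le0$. By Lemma 2.1(1), such a point $x$ is a solution if and only if
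$$v(x)+B(x)u+\mu a(x)=0,\qquad \min\{\mu,-c(x)\}=0\tag{2}$$
for some $u\in W$ and $\mu\in\mathbb R$.

For fixed $o$, the quantities $v,B,c,a$ are jointly continuous in $\lambda\in\mathcal D$ and $x$ wherever they are defined. For $v$ and $B$, this is the convergence of gradients of convergent differentiable convex functions [23, Theorem 25.7], applied to $\langle w(u),\varphi(x,\cdot)\rangle$. For $c$, it is the continuity of gauges. For $a$, it holds because a limit of normals is a normal and the limiting normal is unique.

**Lemma 4.1** *There is a dense subset of $\Lambda_c$ consisting of problems $\lambda_0\in\mathcal D$ with the following property. For a suitable $o$ and a continuous $n\times(n-m)$ matrix function $P$ on $X$, every $x\in E(\lambda_0)$ satisfies $x\ne o(x)$, and the matrix $(B(x),a(x),P(x))$ is invertible.*

*Proof* Let $(\varphi,G)\in\Lambda_c$. Take a fine finite smooth partition of unity $\{\psi_i\}$ near $X$, and points $x_i\in X\cap\operatorname{supp}\psi_i$. Approximate $\varphi(x_i,\cdot)$ by a $C$-convex map $\varphi_i$ that is smooth near $X$; this is done by a slight contraction of the argument followed by mollification. Approximate $G(x_i)$ by a body $K_i\subset\operatorname{int}X$ with smooth boundary and positive curvature [24, Section 3.4]. Then
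$$\varphi_0(x,y)=\sum_i\psi_i(x)(\varphi_i(y)-\varphi_i(x)),\qquad G_0(x)=\sum_i\psi_i(x)K_i$$
define a problem in $\mathcal D$ close to $(\varphi,G)$.

Choose a smooth selection $o$ of $\operatorname{int}G_0$. After adding a small constant, we may assume by Sard's theorem that $o$ has finitely many fixed points. The support function of $G_0(x)$ is jointly smooth in $x$ and the direction, and these bodies have positive curvature. Hence $a$ is smooth on $O=\{x\in\operatorname{int}X:x\ne o(x)\}$.

Adding a linear function of $y-x$ to $\varphi_0$ adds an arbitrary constant $n\times m$ matrix $L$ to $(v,B)$. For a fixed unit vector $a$, the $n\times m$ matrices whose projection to $a^\perp$ has rank $m-j$ form a submanifold of codimension $j(n-1-m+j)$. This equals $n-m$ for $j=1$ and exceeds $n$ for $j\ge2$. By parametric transversality, almost every $L$ has the following properties:

- (a) the projection of $(v(x),B(x))$ to $a(x)^\perp$ has rank at least $m-1$ throughout $O$;
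- (b) the set $S\subset O$ on which this rank equals $m-1$ is an $m$-dimensional manifold;
- (c) $(v,B)$ has rank $m$ at the fixed points of $o$.

Take a small such $L$, and call the resulting problem $\lambda_0$. A fixed point of $o$ is interior to its constraint set, so by (c) it is not a solution. At a solution, (2) shows that the projection of $v$ lies in the span of the projected columns of $B$. Hence $E(\lambda_0)\subset S$, and by (a) the $m$ columns of $(B,a)$ are independent on $E(\lambda_0)$.

Over the open part of $S$ where these columns are independent, their orthogonal complement is a stably trivial vector bundle. Its rank $n-m$ exceeds $\dim S=m$, so it is trivial [25, Chapter 9]. Restrict a frame to $E(\lambda_0)$ and extend it continuously to $X$ to obtain $P$. □

**Lemma 4.2** *Let $\lambda_0$ be as in Lemma 4.1. There are an open neighborhood $\mathcal V$ of $\lambda_0$ in $\Lambda_c$, a compact $n$-manifold $N\subset\operatorname{int}X$, and a continuous open map*
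$$\pi:\mathcal V\cap\mathcal D\to\mathcal U(N),\qquad\lambda\mapsto f_\lambda,$$
*such that $E(\lambda)=Z(f_\lambda)$ and $Q\subset f_\lambda(N)$ for all $\lambda\in\mathcal V\cap\mathcal D$.*

*Proof* By continuity and Lemma 2.1(3), we can choose $N$ and $\mathcal V$ so that, for all $\lambda\in\mathcal V\cap\mathcal D$, the map $o$ is a selection of $\operatorname{int}G$, the set $E(\lambda)$ lies in $\operatorname{int}N$, and the conclusions of Lemma 4.1 hold at every $x\in N$. On $N$, write uniquely
$$-v=Bu+\mu a+Pz,\qquad(u,\mu,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-m}.$$
Fix a homeomorphism $\kappa$ of $\mathbb R^d$ that takes $W$ onto $Q$, and define
$$f_\lambda=(\kappa(u),\ \min\{\mu,-c\},\ z).$$
Then $\pi$ is continuous, and (2) gives $E(\lambda)=Z(f_\lambda)$. By Lemma 2.1(2), every $u\in W$ occurs at some solution, so $Q\subset f_\lambda(N)$.

To prove openness, let $f'=(q',t',z')$ be close to $f_\lambda$. On $N$, put
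$$\tau=t'-\min\{\mu,-c\},\qquad g=-B(\kappa^{-1}(q')-u)-\tau a-P(z'-z).$$
Both functions tend uniformly to zero as $f'\to f_\lambda$. Extend them continuously to $X$ without increasing their norms, and set
$$\varphi'(x,y)=\varphi(x,y)+\langle g(x),y-x\rangle e,$$
$$G'(x)=o(x)+\exp(\tau(x))\,(G(x)-o(x)).$$
For $f'$ close enough to $f_\lambda$, the problem $\lambda'=(\varphi',G')$ lies in $\mathcal V\cap\mathcal D$, and $\lambda'\to\lambda$ as $f'\to f_\lambda$. Its data are
$$v'=v+g,\qquad B'=B,\qquad a'=a,\qquad c'=c-\tau.$$
Its coordinates are therefore $(\kappa^{-1}(q'),\mu+\tau,z')$. Since $\min\{\mu+\tau,-c+\tau\}=t'$, we get $f_{\lambda'}=f'$. □

The next lemma passes from the dense class $\mathcal D$ to a residual set.

**Lemma 4.3** *In Lemma 4.2, let $\mathcal O=\pi(\mathcal V\cap\mathcal D)$, and let $\mathcal A$ be a residual subset of $\mathcal O$. For most $\lambda\in\mathcal V$, there is $f\in\mathcal A$ with $E(\lambda)=Z(f)$.*

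*Proof* By Lemma 2.2, we may shrink $\mathcal A$ so that $Z$ is continuous at each of its points. By Kuratowski's extension theorem [18, Theorem 3.8], $\pi$ extends to a continuous map $\bar\pi$ from a dense $G_\delta$ subset of $\mathcal V$ into $C(N,\mathbb R^n)$.

Since $\pi$ is open and $\mathcal D$ is dense, the preimage under $\bar\pi$ of a dense open subset of $\mathcal O$ is dense and relatively open. Hence, for most $\lambda\in\mathcal V$, we have $\bar\pi(\lambda)\in\mathcal A$ and, by Lemma 2.2, $E$ is continuous at $\lambda$. For such a $\lambda$, take $\lambda_k\in\mathcal V\cap\mathcal D$ with $\lambda_k\to\lambda$. In the Hausdorff metric,
$$E(\lambda)=\lim_kE(\lambda_k)=\lim_kZ(\pi(\lambda_k))=Z(\bar\pi(\lambda)).\qquad\square$$

We can now prove the main result.

**Theorem 4.1** *Let $m\ge2$ and $n\ge2m+1$. Let $X\subset\mathbb R^n$ be any convex body, and let $C\subset\mathbb R^m$ be any closed, convex, pointed cone with nonempty interior. There are a dense $G_\delta$ set $\mathcal R\subset\Lambda_c$ and a continuous map*
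$$s:\mathcal R\times\mathbb K_{m-1}\to X$$
*such that $s(\lambda,\cdot)$ is a homeomorphism of $\mathbb K_{m-1}$ onto $E(\lambda)$ for every $\lambda\in\mathcal R$.*

*In particular, for $\lambda\in\mathcal R$, every nonempty relatively open subset of $E(\lambda)$ has dimension $m-1$, while $E(\lambda)$ contains no arc and has uncountably many components.*

*Proof* By Lemma 4.2, the set $\mathcal O$ of Lemma 4.3 satisfies the hypothesis of Theorem 3.1. Lemma 4.3 then shows that $E(\lambda)$ is homeomorphic to $\mathbb K_d$ for most $\lambda\in\mathcal V$. By Lemma 4.1, the neighborhoods $\mathcal V$ have dense union. So there is a dense $G_\delta$ set $\mathcal R_0\subset\Lambda_c$ on which $E$ is continuous and all its values are homeomorphic to $\mathbb K_d$.

The set
$$\{(\lambda,h)\in\mathcal R_0\times C(\mathbb K_d,X): h\text{ is injective and }h(\mathbb K_d)=E(\lambda)\}$$
is Borel and projects onto $\mathcal R_0$. By the Jankov-von Neumann theorem [18, Theorem 18.1], it has a selection $\lambda\mapsto h_\lambda$ that is measurable for the $\sigma$-algebra generated by the analytic sets. This selection is Baire measurable, so its restriction to some dense $G_\delta$ set $\mathcal R\subset\mathcal R_0$ is continuous [18, Theorem 8.38]. Put $s(\lambda,k)=h_\lambda(k)$.

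The last assertions follow from Lemma 3.6. For the number of components, note that $E(\lambda)$ is nonempty, compact and without isolated points, so each of its residual subsets is uncountable. □

**Theorem 4.2** *Under the assumptions of Theorem 4.1, the following hold.*

1. *The problems with a unique solution, and hence the problems that are well-posed in the sense of [1, Definition 3.3(ii)], form a nowhere dense subset of $\Lambda_c$.*
2. *The set $\mathcal R$ can be chosen so that, for any $\lambda,\lambda'\in\mathcal R$, there is a homeomorphism $\Theta$ of $X$, equal to the identity on $\partial X$, with*
$$\Theta(s(\lambda,k))=s(\lambda',k)\qquad\forall k\in\mathbb K_{m-1}.$$
*A sequence $\{x_j\}$ is an LP sequence for $\lambda$ if and only if $\{\Theta(x_j)\}$ is one for $\lambda'$.*

*Proof* (1) Since $\pi$ is open, the problems $\lambda_1\in\mathcal V\cap\mathcal D$ with $f_{\lambda_1}$ regular are dense in $\mathcal V$. For such a problem, $E(\lambda_1)$ is a nonempty manifold of dimension $d\ge1$. Choose two disjoint closed cubes as in the proof of Lemma 3.6(1). Every problem of $\mathcal D$ near $\lambda_1$ has a solution in each cube. Since $\mathcal D$ is dense and $E$ has closed graph, the same holds for every problem of $\Lambda_c$ near $\lambda_1$.

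(2) By Lemmas 3.6(4) and 4.3, we may assume that, for $\lambda\in\mathcal R$, the set $E(\lambda)$ lies in $\operatorname{int}X$ and misses all rational triangles. Then every map of a 2-disc into $\operatorname{int}X$ can be uniformly approximated by maps that miss $E(\lambda)$. This property is preserved when $\operatorname{int}X$ is identified with $\mathbb R^n$ by a homeomorphism.

It implies that the complement of $E(\lambda)$ is 1-ULC. Indeed, fill a small loop by a cone, approximate the cone by a disc missing $E(\lambda)$, and join the two boundary loops by short segments. Lemma 2.5 now gives a compactly supported homeomorphism of $\operatorname{int}X$ taking $s(\lambda,\cdot)$ to $s(\lambda',\cdot)$. Extend it by the identity.

Finally, let $\xi_e(z)=\inf\{t:z\in te-C\}$ be the scalarization function used in [1]. The function
$$x\mapsto\max\Big\{\operatorname{dist}(x,G(x)),\ \max_{y\in G(x)}\big(-\xi_e(\varphi(x,y))\big)\Big\}$$
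is continuous on $X$ and has zero set $E(\lambda)$. The LP sequences are those along which it tends to zero, by [1, Lemma 3.1(3)]. By compactness, they are exactly the sequences with $\operatorname{dist}(x_j,E(\lambda))\to0$. The last assertion follows from the uniform continuity of $\Theta$ and $\Theta^{-1}$. □

**Remark 4.1** The set $\mathcal R$ cannot be taken open, because the problems whose solution sets are topological $d$-manifolds are also dense. Some restriction on $n$ is necessary. For $n<m$, the space $\mathbb K_{m-1}$ does not embed in $\mathbb R^n$: it has dimension $m-1$ and no arcs, whereas an $n$-dimensional subset of $\mathbb R^n$ contains a ball. The range $m\le n\le2m$ is not settled here.

Finally, we treat (VEP), which is the vector Ky Fan inequality. Its problem space is the closed subspace
$$\Lambda_c'=\{(\varphi,G)\in\Lambda_c:G(x)=X\ \ \forall x\in X\}.$$

**Corollary 4.1** *For $m\ge2$ and $n\ge2m+1$, Theorems 4.1 and 4.2 hold with $\Lambda_c'$ in place of $\Lambda_c$, and with the same space $\mathbb K_{m-1}$.*

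*Proof* Replace $\mathcal D$ by the set of problems in $\Lambda_c'$ with each $\varphi(x,\cdot)$ differentiable on $\operatorname{int}X$. Only Lemmas 4.1 and 4.2 need to be adapted.

Assume $0\in\operatorname{int}X$, and let $\ell$ be the gauge of $X$. Approximate a given $\varphi$ by a smooth $\varphi_0$ as before. Add $\delta(b(y)-b(x))e$, where $\delta>0$ is small and $b$ is a close mollification of the convex function $\ell^k$. This perturbation has norm $O(\delta)$, uniformly in $k$. For $x\in\partial X$ and $y=(1-1/k)x$, we have
$$b(y)-b(x)<-\tfrac12,\qquad\varphi_0(x,y)=O(1/k).$$
So for large $k$ no boundary point is a solution. By upper semicontinuity, this remains true for nearby problems.

Condition (2) now reads $v+Bu=0$. The $n\times m$ matrices of rank $m-j$ have codimension $j(n-m+j)$. After adding a generic small constant matrix to $(v,B)$, the solutions therefore lie in a $d$-manifold, and $B$ has rank $d$ at each of them. The bundle $(\operatorname{Im}B)^\perp$ is stably trivial of rank $n-d>d$, so it has a frame $P$ over the solution set.

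Write $-v=Bu+Pz$ and put $f_\lambda=(\kappa(u),z)$. The proof of Lemma 4.2 applies with the terms involving $a$, $\mu$, $c$ and $\tau$ omitted and with $G$ unchanged. The remaining arguments are the same. □
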